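# Local Partitioning in General: Exact Rates for Marginal Effects under Linear Restrictions with Constant Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

In additive, varying coefficient and interaction models, and for cost functions observed together with factor shares, the regression function solves a known system of linear differential equations with constant coefficients. For every such system, and every linear combination of derivatives at an interior point, we determine how precisely this marginal effect can be estimated. The $D$ regressors are assumed to have a density bounded above and below on a box.

First, we partition the restrictions out of the effect, frequency by frequency. What remains has an exact order of growth, described by a rational index $\gamma$ and an integer $b$. The information bound for the effect, smoothed with bandwidth $h$, has exact order $h^{-\gamma}\log^b(1/h)/n$.

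Second, one two-step estimator attains the minimax rate for Gaussian errors in all these problems, without knowledge or smoothness of the design density. This requires Sobolev smoothness $s>\kappa/2$ of the regression function, where $\kappa\le D$ is the index of its level. If the effect is $\beta$-Hölder and $2\beta+\gamma\ge 2s$, the rate is $(\log^b n/n)^{\beta/(2\beta+\gamma)}$. For $s>D/2$ the estimator is also asymptotically normal and attains the information bound, constant included.

For sums of components, $\gamma$ is found by counting. The bound is then the oracle variance, provided a single non-nested component dominates and the density is continuous. In general, $\gamma$ can be fractional and logarithms can be unavoidable.

**Keywords:** Nonparametric, Structured Models, Marginal Effects, Minimax Rates, Dimensionality Reduction, Oracle Efficiency.

## 1 Introduction

With more than a few regressors, the nonparametric regression

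$$Y_i=m(W_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

is informative only under some structure, and different economic questions call for different structures. For this reason Christopeit and Hoderlein (2006), henceforth CH, looked for one estimation principle that serves many models. Their local partitioned regression (LPR) removes the irrelevant parts of a model near the point of interest. In $m(x,z)=k(x)+l(z)$, the theoretical LPR estimator of $k'(x_0)$ has variance of order $1/(nh^3)$, whatever the dimension of $z$. CH obtain results of this kind for four models, one at a time, and prove feasibility for the first.

The general question behind their work is the following. Given a structure and a marginal effect, how much of the curse of dimensionality can be partitioned out, and does one method always achieve this? We answer it for all structures of the form

$$A_1(\partial)m=\dots=A_M(\partial)m=0 \tag{1.2}$$

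and all effects of the form $\theta=Q(\partial)m$, evaluated at an interior point. Here $m$ maps $\mathbb R^D$ to $\mathbb R^q$, and $A_j$ and $Q$ are known row vectors of real polynomials. The equations may have any order and type, and multiple or singular characteristics are allowed.

Our main contribution is to show that a single function governs the problem. At each frequency $\xi$ we subtract from $Q$ as much as the restrictions can explain, and call the size of the remainder $\mu(\xi)$. We prove that

$$\int_{|\xi|\le T}\mu(\xi)^2\,d\xi\asymp T^\gamma\log^bT$$

for a rational $\gamma\ge0$ and an integer $b\ge0$. For design densities bounded above and below, this pair gives the order of the information bound (Theorem 3.2). It also gives the minimax rate with unknown design, up to constants, once $m$ has more than $\kappa/2$ Sobolev derivatives (Theorem 4.1). Here $\kappa$ is the value of $\gamma$ for the level of $m$. It equals one in the additive model and two with pairwise interactions, for any number of regressors.

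The index belongs to the structure and the effect jointly. It cannot be read off the set of complex frequencies that solve (1.2), the characteristic variety. In the example above this variety has the dimension of $z$, yet $\gamma=3$. In CH's Model III, the polynomial $Q$ of the varying coefficient vanishes on the whole variety, yet $\gamma=1$.

The classical description of the solutions of (1.2), due to Ehrenpreis (1970) and Palamodov (1970), holds up to powers of the frequency, and such a power is exactly what we have to find. Our main tool is a division lemma without this loss (Lemma A1.1). It says that a nearly optimal remainder can always be written as a ratio of polynomials of bounded degree.

Several literatures are related. Stone (1985) formulated the heuristic principle that the rate depends on the number of arguments of the unknown components, and Stone (1994) and Huang (1998) proved it for interaction models under integrated loss. Oracle results for additive and varying coefficient models include Mammen, Linton and Nielsen (1999), Horowitz, Klemelä and Mammen (2006), Lee, Mammen and Park (2012) and Wahl (2014). Hall and Yatchew (2007) showed that data on derivatives can improve rates, sometimes to root $n$; see also Dai (2022).

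Differential restrictions are also studied in physics-informed regression. Härkönen, Lange-Hegermann and Raiţă (2023) construct Gaussian process priors for every system (1.2). Doumèche, Bach, Biau and Boyer (2024), Doumèche (2026) and Brogat-Motte et al. (2026) give rates for estimating the whole function. Such rates are driven by the hardest part of the model, which is the part that LPR is meant to remove.

Finally, Donoho and Liu (1991) and Donoho (1994) reduce the minimax risk of a linear functional to a modulus of continuity, which must then be evaluated problem by problem. To our knowledge this has not been done for general pairs of a system (1.2) and an effect.

Section 2 lists models and applications. Section 3 develops the principle for a known design, and Section 4 treats feasible estimation. An outlook follows, and the proofs are in two appendices. References to numbered statements in CH are to their working paper of June 2004.

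## 2 Models and Applications

We describe three families of models. Their indices are computed in Section 3.

### 2.1 Sums of Components

Let $V$ be a linear subspace of $\mathbb R^D$, and write $w=(t,u)$ with $t\in V$ and $u\in V^\perp$. Let the entries of $\pi(u)$ be a basis of a nonzero finite dimensional space $\Pi$ of real polynomials that is closed under differentiation. A *component* is a function $\pi(u)'g(t)$, where $g$ is an unknown vector of functions. Consider the scalar model

$$m(w)=\sum_{j=1}^J\pi_j(u_j)'g_j(t_j), \tag{2.1}$$

built from pairs $(V_j,\Pi_j)$. Its restrictions are all the operators that annihilate every component. Examples are:

1. CH's Model I, $k(x)+l(z)$.
2. Their Model II, $k(x)+l(z)+g(x)'\lambda(z)$, when $1$ and the entries of $\lambda$ span a space $\Pi$ as above. This includes the polynomial control functions that they propose.
3. Their Model III, $k(x)+l(z)+g(x)p$, with an additional regressor $p$.
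4. Their Model IV, $k(x)+l(z)+g(x,z_1)$, and any other pattern of overlapping interactions.
5. Sums of functions of known linear indices, such as the age, period and cohort model $g_1(x)+g_2(z)+g_3(x+z)$.

CH's product interaction model is nonlinear and is not covered.

### 2.2 Data on Derivatives

By Shephard's lemma, cost shares are the derivatives of log cost with respect to log prices. More generally, suppose that we observe with noise

$$m=(g,\ \partial_1^{a_1}g,\dots,\partial_d^{a_d}g),\qquad 1\le d\le D, \tag{2.2}$$

for positive integers $a_j$. The restrictions say that the later entries are derivatives of the first. Homogeneity and additive separability of $g$ can be imposed by adding equations.

### 2.3 Pricing Equations

Let $m$ be the price of a European claim, as a function of time $t$ and the log price $x$ of the underlying asset. In the Black–Scholes model with known volatility and interest rate,

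$$\partial_tm+c_2\partial_x^2m+c_1\partial_xm+c_0m=0,\qquad c_2>0. \tag{2.3}$$

The payoff is left unrestricted, so the model is infinite dimensional.

## 3 Models - Partitioning as a Theoretical Principle

We take the origin as the point of interest. Let $\mathcal I\subset\mathbb C[\zeta]^q$ be the module of all polynomial combinations of $A_1,\dots,A_M$, and write $G\equiv Q$ if $G-Q\in\mathcal I$. Equivalent polynomials define the same effect.

**Assumptions**

(A1) The $(W_i,\varepsilon_i)$ are iid. $W_i$ takes values in a bounded open box $\Omega\subset\mathbb R^D$ containing $0$, and its density satisfies $0<f_-\le f\le f_+<\infty$ on $\Omega$.

(A2) $\varepsilon_i$ is independent of $W_i$, with mean zero and covariance matrix $\sigma^2I_q$, $\sigma>0$.

(A3) $m$ belongs to the space $\mathcal M$ of functions in $L^2(\Omega;\mathbb R^q)$ that solve (1.2) in the sense of distributions. Moreover, $Q\notin\mathcal I$.

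(A4) The kernel $K$ is smooth, compactly supported, and integrates to one.

The condition $Q\notin\mathcal I$ only excludes effects that the model sets to zero. A known nonsingular error covariance can be reduced to (A2) by a linear transformation of $Y$. Below, $c$ and $C$ are positive constants that may depend on all fixed ingredients, but on $f$ only through $f_-$ and $f_+$. For frequencies, $|\xi|$ is the maximum norm.

### 3.1 The Residual and its Index

For $\xi\in\mathbb R^D$ and $y>0$, expand a polynomial vector as $G(i\xi+z)=\sum_\alpha G_\alpha z^\alpha$, and put

$$\|G\|_{\xi,y}=\sum_\alpha|G_\alpha|_1\,y^{|\alpha|},\qquad \mu(\xi,y)=\inf\{\|G\|_{\xi,y}:G\equiv Q\}. \tag{3.1}$$

Thus $\mu$ is the size of the residual when $Q$ is fitted by the restrictions in a window of width $y$ around the frequency $\xi$.

**Theorem 3.1** *Let $Q\notin\mathcal I$. There are a rational $\gamma\ge0$, an integer $b\ge0$ and a number $y_0$ such that, for every fixed $y\ge y_0$,*

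$$\int_{|\xi|\le T}\mu(\xi,y)^2\,d\xi\ \asymp\ S(T):=T^\gamma(1+\log T)^b\qquad(T\to\infty).$$

We call $\gamma$ the *index* of the effect. The pair $(\gamma,b)$ depends only on $\mathcal I$ and $Q$. Without restrictions, $\gamma=D+2\deg Q$ and $b=0$.

### 3.2 The Information Bound

Let $K_h(w)=h^{-D}K(w/h)$. For small $h$, the smoothed effect is

$$\theta_h(m)=\int K_h\,\theta=\int Q(-\partial)K_h\cdot m .$$

Call a weight function $\omega\in L^2(\Omega;\mathbb R^q)$ *admissible* if $\int\omega\cdot m=\theta_h(m)$ for all $m\in\mathcal M$. The space $\mathcal M$ is closed, so the projection theorem gives

$$v(h):=\min_{\omega\text{ admissible}}\int\frac{|\omega|^2}{f}=\sup_{0\ne m\in\mathcal M}\frac{\theta_h(m)^2}{\int|m|^2f}. \tag{3.2}$$

The right side shows that $\sigma^2v(h)/n$ is the Cramér–Rao bound for $\theta_h(m)$ under Gaussian errors, even when $f$ is known.

**Theorem 3.2** *Under (A1)–(A4), $v(h)\asymp h^{-\gamma}\log^b(1/h)$ as $h\to0$.*

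**Remark 3.1:** Suppose that $f$ is known and $m$ is bounded, and let $\omega$ be the minimizer in (3.2). Then $n^{-1}\sum_i\omega(W_i)\cdot Y_i/f(W_i)$ is unbiased for $\theta_h(m)$ and has variance $O(v(h)/n)$. Its bias for $\theta(0)$ depends only on the smoothness of $\theta$. As with theoretical LPR, the rest of the model may be arbitrarily rough.

**Remark 3.2:** The order of $v(h)$ does not depend on $\Omega$. A researcher who trusts the structure only on a small fixed box around the point of interest loses a constant factor and no more.

### 3.3 Sums of Components

In model (2.1), let $r_j$ be the highest order of a derivative of $g_j$ that occurs in $Q(\partial)m$. If $g_j$ does not occur at all, we say that component $j$ drops out.

**Theorem 3.3** *Consider model (2.1) under (A1)–(A4).*

*(i) We have $b=0$ and $\gamma=\max_j(\dim V_j+2r_j)$, where the maximum is over the components that do not drop out.*

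*(ii) Suppose that only $j=1$ attains the maximum, that $V_1\neq\{0\}$ is contained in no other $V_j$, and that $f$ is continuous on $\Omega$. Let $v_1(h)$ be the bound (3.2) for the model with the first component alone. Then*

$$v(h)\sim v_1(h)\sim\int_{V_1}\bar K_h(t)'\,\Gamma^{-1}\bar K_h(t)\,dt,$$

*where $\bar K_h(t)=\int\pi_1(u)\,Q(-\partial)K_h(t,u)\,du$ and $\Gamma=\int\pi_1(u)\pi_1(u)'f(0,u)\,du$.*

Part (i) gives the following values. The first four reproduce the variance orders in CH.

| Model | Effect | $\gamma$ |
|---|---|---|
| I, II, III | $k'$ or $g'$ | 3 |
| III | $g$ | 1 |
| IV | $\partial_xm$ | 4 |
| IV | $\partial_x\partial_{z_1}m$ | 6 |
| Age, period and cohort | $g_1''=\partial_x(\partial_x-\partial_z)m$ | 5 |

**Remark 3.3:** Part (ii) is oracle efficiency, and it applies to every row of the table. It also resolves the point left open in CH's Remark 3.4. For the level of $g$ in Model III, the bound is proportional to $1/\mathrm{Var}(P\mid X=x_0)$, exactly as if $l$ were known. The LPR variance has $\mathbb E[\mathrm{Var}(P\mid X,Z)\mid X=x_0]$ in this denominator, and is therefore larger whenever $Z$ helps to predict the mean of $P$ at $X=x_0$.

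### 3.4 Where Counting Fails

Consider the level of $g$ in (2.2). Here $G\equiv Q$ means $G_0+\sum_jG_j\zeta_j^{a_j}=1$. Evaluating this identity at $i\xi$ bounds $\mu$ from below. For the upper bound, if $|\xi_j|>2y$ take for $G_j$ a long Taylor polynomial of $\zeta_j^{-a_j}$, and put the remainder into $G_0$. If there is no such $j$, take $G_0=1$. For fixed $y$ this yields

$$\mu(\xi,y)\asymp\Big(1+\sum_{j\le d}|\xi_j|^{a_j}\Big)^{-1}.$$

1. With first derivatives, $(\gamma,b)$ equals $(D-1,0)$ for $d=1$, $(D-2,1)$ for $d=2$, and $(D-2,0)$ for $d\ge3$.
2. With $D=d=3$ and $(a_1,a_2,a_3)=(1,1,2)$, integration over $\xi_3$ leaves $(1+\xi_1^2+\xi_2^2)^{-3/4}$. Hence $\gamma=1/2$.

For the pricing equation (2.3), the polynomial $A$ satisfies $|A(i\xi)|\ge c(\xi_x^2+|\xi_t|)-C$. Its other Taylor coefficients are $O(1+|\xi_x|)$. So $\|1-A/A(i\xi)\|_{\xi,y}<1$ for large $\xi$. Multiplying $Q$ by high powers of $1-A/A(i\xi)$ shows that $\mu=0$ there. Hence $\gamma=b=0$ for every effect.

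## 4 Models - Feasible Estimation

We now drop the knowledge of $f$. Let $\kappa$ be the largest index among the effects $m_1,\dots,m_q$, ignoring entries that the model sets to zero. Always $\kappa\le D$. In model (2.1), $\kappa=\max_j\dim V_j$.

Write $\|\cdot\|_s$ for the norm of the Sobolev space $H^s(\Omega;\mathbb R^q)$, and put $\mathcal H=\mathcal M\cap H^s$. We add two assumptions.

(A5) For real numbers $s>\kappa/2$, $\beta>0$ and $L>0$, the function $m$ belongs to

$$\mathcal F=\{m\in\mathcal H:\ \|m\|_s\le L,\ \ \|Q(\partial)m\|_{C^\beta(\Omega)}\le L\}.$$

(A6) The moments of $K$ of orders $1,\dots,\lceil\max(s,\beta)\rceil$ vanish.

Here $C^\beta$ is the usual Hölder space. The effect thus has its own smoothness $\beta$, while $s$ applies to the whole model. The elements of $\mathcal H$ are continuous on $\Omega$, with bounded point evaluations, by Lemma A1.3.

As in Horowitz, Klemelä and Mammen (2006), we first undersmooth and then smooth the object of interest. With $\tau=1/(n\log n)$, define

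$$\hat m=\arg\min_{g\in\mathcal H}\ \frac1n\sum_{i=1}^n|Y_i-g(W_i)|^2+\tau\|g\|_s^2,\qquad \hat\theta=\theta_h(\hat m). \tag{4.1}$$

This estimator is linear: $\hat\theta=n^{-1}\sum_i\rho_n(W_i)\cdot Y_i$, where $\rho_n\in\mathcal H$ depends only on the regressors. Write $\|g\|_n^2=n^{-1}\sum_i|g(W_i)|^2$.

Let $T_n=(n/\log^bn)^{1/(2\beta+\gamma)}$ if $2\beta+\gamma\ge2s$, and $T_n=n^{1/(2s)}$ otherwise. Put $\delta_n^2=S(T_n)/n$, so that

$$\delta_n\asymp\begin{cases}(\log^bn/n)^{\beta/(2\beta+\gamma)}&\text{if }2\beta+\gamma\ge2s,\\[2pt] n^{-(2s-\gamma)/(4s)}\log^{b/2}n&\text{if }2\beta+\gamma<2s.\end{cases}$$

**Theorem 4.1** *Let (A1)–(A6) hold. For all large $n$:*

*(i) With $h=1/T_n$, we have $\sup_{m\in\mathcal F}\mathbb E(\hat\theta-\theta(0))^2\le C\delta_n^2$.*

*(ii) If the errors are Gaussian, every estimator $\tilde\theta$, even one that knows $f$, satisfies $\sup_{m\in\mathcal F}\mathbb E(\tilde\theta-\theta(0))^2\ge c\,\delta_n^2$.*

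**Remark 4.1:** Under these assumptions, an effect is estimable at rate root $n$ if and only if $\mu(\cdot,y)$ is square integrable for all large $y$. This holds for all derivatives of the price in (2.3). Next take a unit cost function with three inputs and observed shares. After imposing homogeneity it is (2.2) with $D=d=2$. Its level has minimax rate $\sqrt{\log n/n}$ for every $s>1$ and $\beta>0$, and the logarithm cannot be removed.

**Theorem 4.2** *Let (A1)–(A4) hold, and let $s>D/2$, $\|m\|_s\le L$ and $h\to0$. Then, uniformly in $m$ and $f$,*

$$\mathbb E\big(\hat\theta-\theta_h(m)\big)^2\le(1+o(1))\,\frac{\sigma^2v(h)}{n}.$$

*If also $nh^{2s}\ge1$, then $\|\rho_n\|_n^2\le(1+o_P(1))v(h)$ and*

$$\frac{\sqrt n\,(\hat\theta-\theta_h(m))}{\sigma\|\rho_n\|_n}\xrightarrow{d}\mathcal N(0,1).$$

**Remark 4.2:** The bandwidth of Theorem 4.1 satisfies $nh^{2s}\ge1$. Together with Theorem 3.3(ii), Theorem 4.2 therefore gives feasible oracle efficiency at the optimal rate when $s>D/2$.

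**Remark 4.3:** Neither theorem requires any smoothness of $f$. In Model I the condition $s>\kappa/2$ does grow with the dimension of $z$. CH's feasibility result assumes a smooth density and needs less smoothness of $l$, so it is not contained in ours.

## 5 Outlook

For linear restrictions with constant coefficients, and under (A1)–(A6), finding the optimal rate for a marginal effect is now a calculation with the polynomials $A_j$ and $Q$. No new statistical argument is needed for a new model.

We have not treated boundary points, variable coefficients, nonlinear restrictions or the range $s\le\kappa/2$. The degree bound in Lemma A1.1 comes from a compactness argument. An effective bound would be a first step towards computing $(\gamma,b)$ automatically.

## 6 Appendix 1

### 6.1 Auxiliary Lemmata

For a scalar polynomial $E$, the definitions give

$$\|EG\|_{\xi,y}\le\|E\|_{\xi,y}\|G\|_{\xi,y},\qquad \mu(\xi',y)\le\mu(\xi,y+|\xi-\xi'|). \tag{A1.1}$$

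If $\|E-1\|_{\xi,y}<1$, then $1/E$ is a limit of polynomials in this norm.

For $N\ge\deg Q$, let $a_N(\xi,y)$ be the minimum of $\|F\|_{\xi,y}$ over all scalar $E$ and vector $F$ of degree at most $N$ such that

$$EQ\equiv F,\qquad E(i\xi)=1,\qquad\|E-1\|_{\xi,y}\le1/2. \tag{A1.2}$$

The pair $(1,Q)$ qualifies. The function $a_N$ is nondecreasing in $y$. The first condition in (A1.2) is a linear constraint on finitely many coefficients, so $a_N$ is semialgebraic by the Tarski–Seidenberg theorem.

**Lemma A1.1.** *There are $N$ and $R\ge1$ such that, for all $\xi\in\mathbb R^D$ and $y>0$,*

$$\tfrac12\mu(\xi,y)\le a_N(\xi,y)\le R\,\mu(\xi,Ry).$$

Step 3 of the proof uses division by a Neumann series, a device from local analytic geometry; see Galligo (1979). For leading monomials of modules, see Eisenbud (1995, Chapter 15).

**Proof.** Under (A1.2), $Q\equiv F+(1-E)Q$. Iteration gives $Q\equiv\sum_{l<e}(1-E)^lF+(1-E)^eQ$ for every $e$. Letting $e\to\infty$ proves the left inequality.

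*Step 1: Rescaling.* Suppose that the right inequality fails for $N=R=\nu$, for every large integer $\nu$. Then there are $\xi_\nu$, $y_\nu$ and $G_\nu\equiv Q$ with

$$\|G_\nu\|_{\xi_\nu,\nu y_\nu}<t_\nu/\nu,\qquad t_\nu:=a_\nu(\xi_\nu,y_\nu)>0.$$

Consider the module $\mathcal S=\{(E,F):EQ\equiv F\}$. Let $\mathcal S_\nu\subset\mathbb C[z]^{1+q}$ be its image when we substitute $\zeta=i\xi_\nu+y_\nu z$ and divide $F$ by $t_\nu$. Denote the unit vectors by $e_0,\dots,e_q$, and let $v_\nu\in\mathcal S_\nu$ be the image of $(1,G_\nu)$. Then

$$\|v_\nu-e_0\|_{0,\nu}<1/\nu. \tag{A1.3}$$

Let $\mathcal S_\nu^N$ consist of the elements of $\mathcal S_\nu$ of degree at most $N$. The substitution preserves degrees, so $\dim\mathcal S_\nu^N$ does not depend on $\nu$.

*Step 2: The limit module.* Grassmannians are compact. Along a diagonal subsequence, $\mathcal S_\nu^N$ therefore converges for every $N$ to a subspace $\mathcal S_\infty^N$ of the same dimension. Identify polynomials of degree at most $N$ with homogeneous polynomials of degree $N$ in $(z_0,z)$. Multiplication by any of $z_0,\dots,z_D$ maps $\mathcal S_\nu^N$ into $\mathcal S_\nu^{N+1}$, and this passes to the limit. So $\mathcal S_\infty=\bigoplus_N\mathcal S_\infty^N$ is a graded module.

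We claim that $z_0^Ne_0\notin\mathcal S_\infty^N$ for every $N$. Otherwise there would be elements of $\mathcal S_\nu^N$ converging to $(1,0)$. Divide them by the constant term of their first entry, and undo the rescaling. For large $\nu$ this gives pairs of degree at most $N\le\nu$ that satisfy (A1.2) at $(\xi_\nu,y_\nu)$ with $\|F\|_{\xi_\nu,y_\nu}=o(t_\nu)$. This contradicts the definition of $t_\nu$.

*Step 3: Division, uniformly in the degree.* Order the monomials $z_0^{N-|\alpha|}z^\alpha e_l$ of each degree $N$ lexicographically in $(\alpha,l)$. This order is compatible with multiplication, and $z_0^Ne_0$ is the smallest monomial of degree $N$.

Let $\mathcal L^N$ be the span of the leading monomials of elements of $\mathcal S_\infty^N$. It has the same dimension as $\mathcal S_\infty^N$. By Step 2, $z_0^Ne_0$ is not among these leading monomials. By Dickson's lemma, there are finitely many homogeneous $g_j\in\mathcal S_\infty$, with leading monomials $u_j$ and leading coefficients one, such that every leading monomial is a multiple of some $u_j$.

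Give $z_0^{N-|\alpha|}z^\alpha e_l$ the weight $p_1^{\alpha_1}\cdots p_D^{\alpha_D}p_0^{\,l}$, and let $\|\cdot\|_*$ be the weighted sum of the absolute coefficients. Choosing $p_1\gg\dots\gg p_D\gg p_0\gg1$, we achieve $\|g_j-u_j\|_*\le\|u_j\|_*/4$ for all $j$. Take $g_{j\nu}\in\mathcal S_\nu^{\deg g_j}$ converging to $g_j$. For large $\nu$ we have $\|g_{j\nu}-u_j\|_*\le\|u_j\|_*/3$.

For each leading monomial fix one factorization $u'u_j$. Define a linear map $\Phi_\nu$ that sends this monomial to $u'g_{j\nu}$ and fixes all other monomials. The weights are multiplicative, so $\|\Phi_\nu-\mathrm{Id}\|_*\le1/3$ in *every* degree. Thus $\Phi_\nu$ maps $\mathcal L^N$ injectively into $\mathcal S_\nu^N$. The dimensions agree, so it is onto.

Now take $N=\deg v_\nu$ and write $v_\nu=\Phi_\nu x$ with $x\in\mathcal L^N$. Then $\|x\|_*\le\frac32\|v_\nu\|_*$. The monomial $z_0^Ne_0$ has weight one, coefficient one in $v_\nu$, and coefficient zero in $x$. Hence

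$$1\le\|v_\nu-x\|_*\le\tfrac13\|x\|_*\le\tfrac12\|v_\nu\|_*.$$

But (A1.3) implies $\|v_\nu\|_*\to1$, a contradiction. ■

Fix such $N$ and $R$, and write $a=a_N$. We use the following case of the rectilinear preparation theorem of Cluckers and Miller (2013, Theorem 1.5).

*Let finitely many positive semialgebraic functions be given on a semialgebraic subset of a Euclidean space. Up to a null set, this subset is a finite disjoint union of pieces of the following kind. Each piece is the image under an analytic diffeomorphism of a set $B_0\times(0,1)^e$, with $B_0$ bounded and open. In these coordinates, each given function and the absolute Jacobian determinant lie between two positive multiples of a monomial, with rational exponents, in the last $e$ coordinates.*

**Lemma A1.2.** *There are a rational $\gamma\ge0$, an integer $b\ge0$ and $y_0$ such that*

$$\int_{|\xi|\le T}\mu(\xi,y)^2d\xi\le Cy^CS(T)\qquad\text{for all }y,T\ge1,$$

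*and such that the integral is at least $cS(T)$ for $y\ge y_0$ and large $T$. The same bounds hold for the sum over $k\in\mathbb Z^D$ with $|k|\le T$.*

**Proof.** Since $Q\notin\mathcal I$, Krull's intersection theorem gives a maximal ideal $\mathfrak m$ and an exponent $e$ with $Q\notin\mathcal I+\mathfrak m^e\mathbb C[\zeta]^q$. So some finite combination of derivatives at a point of $\mathbb C^D$ vanishes on $\mathcal I$ but not at $Q$. This functional is bounded for $\|\cdot\|_{0,y}$ when $y$ is large, and hence $\mu(0,y)>0$. By (A1.1) and Lemma A1.1, the semialgebraic set $\{(\xi,y):y\ge1,\ a(\xi,y)>0\}$ has positive measure.

For $P>2\deg Q+1$ put

$$J_P(T)=\int_1^\infty\int_{|\xi|\le T}a(\xi,y)^2y^{-P}\,d\xi\,dy.$$

This is finite, because $a(\xi,y)\le\|Q\|_{\xi,y}$. Apply the preparation theorem to $a^2$, $1+|\xi|$ and $y$, and write the coordinates in $(0,1)$ as $\exp(-x_j)$. On each piece the measure $a^2\,d\xi\,dy$ has density comparable to $\exp(\eta^0\cdot x)$, while $1+|\xi|\asymp\exp(\eta^1\cdot x)$ and $y\asymp\exp(\eta^2\cdot x)$. The three vectors are rational, and $\eta^1,\eta^2\ge0$ because both functions are at least one. The contribution of the piece to $J_P(T)$ is thus bounded above and below by multiples of

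$$\int_{x\ge0,\ \eta^1\cdot x\le\log T\pm C}\exp\big((\eta^0-P\eta^2)\cdot x\big)\,dx. \tag{A1.4}$$

Take $P$ so large that $\eta_j^0-P\eta_j^2<0$ whenever $\eta_j^2>0$, on all pieces. Coordinates with a negative exponent affect only the constants: drop them from the constraint for an upper bound, and confine them to $[0,1]$ for a lower bound. The remaining coordinates have $\eta_j^2=0$ and $\eta_j^0\ge0$, and finiteness forces $\eta_j^1>0$.

If none remains, (A1.4) is of order one. Otherwise let $\gamma'$ be the largest of the ratios $\eta_j^0/\eta_j^1$. Then (A1.4) is of order $T^{\gamma'}\log^{b'}T$, where $b'$ is the number of coordinates that attain this ratio, reduced by one if $\gamma'>0$. None of this depends on $P$. Summing over the pieces, $J_P(T)\asymp S(T)$ for all large $P$, with one and the same pair $(\gamma,b)$.

Fix such a $P$. Since $a$ is monotone in $y$,

$$J_{P+1}(T)-\frac{J_P(T)}{y}\ \le\ \int_{|\xi|\le T}a(\xi,y)^2d\xi\ \le\ (2y)^PJ_P(T).$$

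For a large fixed $y$ and all large $T$, the left side is at least $cS(T)$. Lemma A1.1 transfers both bounds to $\mu$. By (A1.1) they extend to lattice sums, after increasing $y_0$ by one. ■

This proves Theorem 3.1. We shall often use $S(TT')\le S(T)S(T')$ for $T,T'\ge1$.

### 6.2 The Upper Bound

Let $B\subset(-\pi,\pi)^D$ be an open cube centered at zero. Fix a cutoff $\varphi\in C_c^\infty(B)$ that equals one near zero and satisfies $\sup|\partial^\alpha\varphi|\le C^{|\alpha|+1}(|\alpha|!)^2$. The usual cutoffs built from $\exp(-1/x)$ have this property.

For a solution $m$ of (1.2) on $B$ and $k\in\mathbb Z^D$, put $c_k=\langle\theta,\varphi e^{-ik\cdot w}\rangle$. Write $\hat\chi(\xi)=\int\chi(w)e^{i\xi\cdot w}dw$. Every smooth $\chi$ supported where $\varphi=1$ satisfies

$$\langle\theta,\chi\rangle=(2\pi)^{-D}\sum_k\hat\chi(k)\,c_k. \tag{A1.5}$$

**Lemma A1.3.** *Let $s\ge0$. There are numbers $d_l$, decreasing faster than any geometric sequence, such that for all solutions $m\in H^s(B)$ and all $x_k\ge0$,*

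$$\sum_kx_k(1+|k|)^s|c_k|\le\|m\|_{H^s(B)}\sum_{l\ge0}d_l\Big(\sum_kx_k^2\,\mu(k,2^lR)^2\Big)^{1/2}. \tag{A1.6}$$

*Consequently, for small $h$,*

$$|\theta_h(m)|\le CS(1/h)^{1/2}\|m\|_{L^2(B)}. \tag{A1.7}$$

*If $2s>\gamma$ and the moments of $K$ of orders $1,\dots,\lceil s\rceil$ vanish, then $\theta$ is continuous near zero and*

$$|\theta(0)-\theta_h(m)|\le Ch^sS(1/h)^{1/2}\|m\|_{H^s(B)}. \tag{A1.8}$$

**Proof.** Put $c_{k,\alpha}=\int m\,e^{-ik\cdot w}\,\partial^\alpha\varphi$. Integration by parts gives, for any polynomial vector $G$,

$$|\langle G(\partial)m,\varphi e^{-ik\cdot w}\rangle|=\Big|\int m\cdot e^{-ik\cdot w}G(ik-\partial)\varphi\Big|\le\|G\|_{k,1}\max_{|\alpha|\le\deg G}|c_{k,\alpha}|.$$

Fix $k$. Let $(E_l,F_l)$ attain $a(k,2^l)$, and put $B_l=1-E_l$. Since $B_l$ vanishes at $ik$, we have $\|B_l\|_{k,1}\le2^{-l-1}$. Using $Q\equiv F_l+B_lQ$ for $l=0,\dots,e$ in turn,

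$$Q\equiv\sum_{l=0}^eB_0\cdots B_{l-1}F_l+B_0\cdots B_eQ.$$

The $l$-th term has degree at most $(l+1)N$, and its $\|\cdot\|_{k,1}$ norm is at most $2^{-l(l+1)/2}a(k,2^l)$. The derivatives of $\varphi$ of order $O(l)$ are bounded by $\exp(O(l\log l))$. So the contribution of the last term vanishes as $e\to\infty$, and

$$|c_k|\le\sum_{l\ge0}2^{-l(l+1)/2}\,a(k,2^l)\max_{|\alpha|\le(l+1)N}|c_{k,\alpha}|.$$

By Parseval's identity,

$$\sum_k(1+|k|)^{2s}|c_{k,\alpha}|^2\le C\|\partial^\alpha\varphi\|_{C^{\lceil s\rceil}}^2\|m\|_{H^s(B)}^2.$$

Cauchy–Schwarz in $k$ and Lemma A1.1 now give (A1.6), with $d_l=2^{-l(l+1)/2}\exp(C(l+1)\log(l+2))$.

Take $x_k=1_{\{|k|\le T\}}$ and apply Lemma A1.2. For all $T\ge1$,

$$\sum_{|k|\le T}(1+|k|)^s|c_k|\le CS(T)^{1/2}\|m\|_{H^s(B)}. \tag{A1.9}$$

By (A1.5), $\theta_h(m)=(2\pi)^{-D}\sum_k\hat K(hk)c_k$. Split the sum into $|k|\le1/h$ and the dyadic shells beyond. Since $\hat K$ decays rapidly, (A1.9) with $s=0$ gives (A1.7).

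If $2s>\gamma$, summing (A1.9) over the same shells bounds $\sum_{|k|>1/h}|c_k|$ by the right side of (A1.8). In particular $\varphi\theta$ is continuous, and $\theta(0)=(2\pi)^{-D}\sum_kc_k$. Now (A1.8) follows from (A1.9) and $|1-\hat K(hk)|\le C\min(1,|hk|^s)$. ■

### 6.3 The Lower Bound

**Lemma A1.4.** *For all large $T$ there is a smooth real solution $U_T$ of (1.2) on $\mathbb R^D$ whose effect $\Theta_T=Q(\partial)U_T$ satisfies*

$$\Theta_T(0)\ge cS(T),\qquad\sup_\Omega|\partial^\alpha\Theta_T|\le C_\alpha T^{|\alpha|}S(T)\quad\text{for all }\alpha.$$

*Moreover, $\|U_T\|_s\le C_sT^sS(T)^{1/2}$ for all $s\ge0$.*

**Proof.** Put $y=y_0$ and $\mu_k=\mu(k,y)$. By the Hahn–Banach theorem there is a linear functional $\Lambda_k$ that vanishes on $\mathcal I$, with $|\Lambda_k(G)|\le\|G\|_{k,y}$ and $\Lambda_k(Q)=\mu_k$. Extend it by continuity to power series of finite norm.

Let $u_k(w)$ be the vector with entries $\Lambda_k(e^{\zeta\cdot w}e_l)$, $l=1,\dots,q$. Then

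$$u_k(w)=e^{ik\cdot w}\sum_\alpha\ell_{k,\alpha}\frac{w^\alpha}{\alpha!},\qquad|\ell_{k,\alpha}|_\infty\le y^{|\alpha|},$$

and $G(\partial)u_k(w)=\Lambda_k(e^{\zeta\cdot w}G)$ for every $G$. The right side vanishes for $G\in\mathcal I$, so $u_k$ solves (1.2). Also $Q(\partial)u_k(0)=\mu_k$. We may replace $Q$ by any $G\equiv Q$, and so on $\Omega$

$$|\partial^\alpha Q(\partial)u_k(w)|\le\|\zeta^\alpha e^{\zeta\cdot w}\|_{k,y}\,\mu_k\le C_\alpha(1+|k|)^{|\alpha|}\mu_k.$$

Put $U_T=\mathrm{Re}\sum_{|k|\le T}\mu_ku_k$. It is a solution because the $A_j$ are real. The claims about $\Theta_T$ follow from $\sum_{|k|\le T}\mu_k^2\asymp S(T)$.

By Parseval's identity, $\sum_{|k|\le T}\mu_k\ell_{k,\alpha}e^{ik\cdot w}$ has $L^2(\Omega)$ norm at most $Cy^{|\alpha|}S(T)^{1/2}$. Multiplying by $w^\alpha/\alpha!$ and summing proves the last claim for $s=0$. Differentiating $u_k$ replaces $\Lambda_k$ by $\Lambda_k(\zeta_j\,\cdot)$, whose norm is at most $CT$. This gives integer $s$, and interpolation gives the rest. ■

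**Proof of Theorem 3.2.** The upper bound follows from (3.2) and (A1.7), with $B\subset\Omega$. For the lower bound, Lemma A1.4 gives $|\theta_h(U_T)-\Theta_T(0)|\le ChTS(T)$. With $T=c_0/h$ and $c_0$ small, we obtain

$$\theta_h(U_T)\ge cS(1/h),\qquad\|U_T\|_s^2\le C_sh^{-2s}S(1/h). \tag{A1.10}$$

Insert $U_T$ into (3.2). ■

### 6.4 Sums of Components

Let $\mathcal I_j$ be the ideal of all polynomials whose operators annihilate component $j$, so that $\mathcal I=\bigcap_j\mathcal I_j$. In the coordinates $(t,u)$ of this component, write $G=\sum_\alpha\zeta_t^\alpha G_\alpha(\zeta_u)$. Then $G\in\mathcal I_j$ if and only if $G_\alpha(\partial)\Pi_j=0$ for all $\alpha$. This has three consequences.

1. $\mathcal I_j$ is invariant under translations by $iV_j$.
2. $\mathcal I_j$ contains $(n\cdot\zeta)^e$ for every $n\perp V_j$, where $e$ is a fixed integer exceeding the degrees in all the $\Pi_j$.
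3. $r_j$ is the largest $|\alpha|$ with $Q_\alpha(\partial)\Pi_j\ne0$.

**Proof of Theorem 3.3(i).** Fix $y$. Call component $j$ *near* $\xi$ if the Euclidean distance from $\xi$ to $V_j$ is at most $\sqrt D\,y$.

If $j$ is not near, choose a unit vector $n\perp V_j$ for which $n\cdot\xi$ equals this distance. Then $1/(n\cdot\zeta)$ is a limit of polynomials in $\|\cdot\|_{\xi,y}$. Let $A$ be the product of the $(n\cdot\zeta)^e$ over these $j$, and let polynomials $\tilde A$ tend to $1/A$. If $G-Q$ lies in all near ideals, then $Q+A\tilde A(G-Q)\equiv Q$, and these polynomials tend to $G$. So only the near components matter for $\mu(\xi,y)$. If there are none, $\mu=0$.

Otherwise $\xi$ is within bounded distance of a point $\xi_0$ in the intersection of the near subspaces. All near ideals are invariant under translation by $i\xi_0$. On the finite dimensional space of polynomials of degree at most $\deg Q$, the distance to an intersection of subspaces is at most a constant times the sum of the distances to them. The distance from $Q(i\xi_0+\cdot)$ to $\mathcal I_j$ is $O((1+|\xi_0|)^{r_j})$, and it is zero if $j$ drops out. Therefore

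$$\mu(\xi,y)\le C_y\sum_j1_{\{j\text{ near }\xi\}}(1+|\xi|)^{r_j}, \tag{A1.11}$$

where the sum is over the components that do not drop out.

Conversely, let $\xi_0\in V_j$ and $\pi\in\Pi_j$. The functional $G\mapsto G(\partial)[\pi e^{i\xi_0\cdot w}](0)$ vanishes on $\mathcal I$ and is bounded by $C\|G\|_{\xi_0,1}$. Its value at $Q$ is $\sum_\alpha(i\xi_0)^\alpha Q_\alpha(\partial)\pi(0)$. As $\Pi_j$ is translation invariant, we can choose $\pi$ so that this polynomial in $\xi_0$ has degree $r_j$. By (A1.1), a multiple of its modulus bounds $\mu(\xi,2)$ from below whenever $|\xi-\xi_0|\le1$. Integrating the squares of the two bounds proves (i). ■

**Proof of Theorem 3.3(ii).** The argument is a form of CH's quasidifferencing. We use the coordinates $(t,u)$ of the first component.

*Step 1: The oracle.* On a box, a square integrable solution of $\mathcal I_1$ is a polynomial in $u$ by consequence 2. By finite dimensional duality it has the form $\pi_1(u)'g(t)$. For such a function $\theta_h=\int\bar K_h'g\,dt$. Hence

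$$v_1(h)=\int\bar K_h(t)'\,\Gamma(t)^{-1}\bar K_h(t)\,dt,\qquad\Gamma(t)=\int\pi_1\pi_1'f(t,u)\,du.$$

Since $\Gamma(t)\to\Gamma$ as $t\to0$, the second equivalence follows. Clearly $v\ge v_1$, and $v_1(h)\asymp h^{-\gamma}$ by part (i) and Theorem 3.2.

Let $\mathcal U$ be a large compact subset of the slice $\{u:(0,u)\in\Omega\}$. Let $\Gamma_*$ be the integral defining $\Gamma$, restricted to $\mathcal U$. Put

$$\omega_0(t,u)=\bar K_h(t)'\,\Gamma_*^{-1}\pi_1(u)f(0,u)1_{\mathcal U}(u).$$

For small $h$, both $\omega_0$ and $K_h$ are supported in a fixed box $\Omega'$ whose closure lies in $\Omega$. The weight $\omega_0$ represents $\theta_h$ on the solutions of $\mathcal I_1$ in $\Omega'$, and $\int\omega_0^2/f\sim\int\bar K_h'\Gamma_*^{-1}\bar K_h\,dt$.

*Step 2: Removing the other components.* For $j\ge2$ choose a unit vector $n_j$ orthogonal to $V_j$ but not to $V_1$. Let $\psi\in C_c^\infty(\mathbb R)$ have integral one, vanishing moments of orders $1,\dots,e-1$, and sufficiently small support. Define

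$$\Psi_jm(w)=\int\psi(x)\,m(w+xn_j)\,dx,\qquad\Delta=\prod_{j\ge2}(1-\Psi_j).$$

By Taylor's formula, $(1-\Psi_j)m$ is an integral of translates of $(n_j\cdot\partial)^em$. Since $\prod_{j\ge2}(n_j\cdot\zeta)^e\,\mathcal I_1\subset\mathcal I$, the function $\Delta m$ solves $\mathcal I_1$ on $\Omega'$ for every $m\in\mathcal M$. Hence $\theta_h(\Delta m)=\int(\Delta^*\omega_0)\,m$.

On each line parallel to $n_j$, the support of $\omega_0$ has length $O(h)$. Young's inequality and Cauchy–Schwarz give $\|\Psi_j^*\omega_0\|_{L^2}\le C\sqrt h\,\|\omega_0\|_{L^2}$. Therefore $\int(\Delta^*\omega_0)^2/f\sim\int\omega_0^2/f$.

*Step 3: The remainder.* The difference $\theta_h(m)-\theta_h(\Delta m)$ is a finite sum of terms (A1.5). In each of them $|\hat\chi(k)|\le x_k:=C|\hat K(hk)\,\hat\psi(n_j\cdot k)|$ for some $j\ge2$.

For fixed $y$, insert (A1.11) into $\sum_kx_k^2\mu(k,y)^2$. The components other than the first contribute $o(h^{-\gamma})$ by assumption. So does the first: only $O(T^{\dim V_1-1})$ lattice points near $V_1$ have $|k|\le T$ and $n_j\cdot k$ in a given unit interval. By Lemma A1.2, the sum is also at most $Cy^Ch^{-\gamma}$. Dominated convergence over $l$ in (A1.6) shows that the difference is $o(h^{-\gamma/2})\|m\|_{L^2}$, uniformly in $m$.

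By (3.2), it follows that $v(h)\le(1+o(1))\int\bar K_h'\Gamma_*^{-1}\bar K_h\,dt$. Finally let $\mathcal U$ increase to the whole slice. ■

## 7 Appendix 2

We use an inequality of Oliveira (2010, Lemma 1). If $X_1,\dots,X_n$ are iid random vectors with $|X_1|^2\le H$ and $\|\mathbb EX_1X_1'\|\le1$, then for $0<x\le1$,

$$\mathbb P\Big(\Big\|\frac1n\sum_iX_iX_i'-\mathbb EX_1X_1'\Big\|>x\Big)\le4n^2\exp\Big(-\frac{nx^2}{24H}\Big).$$

The bound is free of the dimension, and it extends to separable Hilbert spaces by finite dimensional projection.

**Lemma A2.1.** *Let $s>\kappa/2$, and let $B$ be a cube whose closure lies in $\Omega$. Outside an event whose probability decreases faster than any power of $n$, the following holds for all $g\in\mathcal H$:*

$$\int_B|g|^2f\le3\big(\|g\|_n^2+\tau\|g\|_s^2\big). \tag{A2.1}$$

*If $s>D/2$, then in addition, for some $c>0$,*

$$\Big|\,\|g\|_n^2-\int_\Omega|g|^2f\,\Big|\le qn^{-c}\Big(\int_\Omega|g|^2f+\tau\|g\|_s^2\Big). \tag{A2.2}$$

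**Proof.** Fix $c>0$ with $3c<1-\kappa/(2s)$, and an integer $e>1/c$. Choose boxes $B=\Omega_1,\Omega_2,\dots,\Omega_{e+1}\subset\Omega$, each containing the closure of its predecessor.

Apply (A1.7) and (A1.8) to each entry of $g$, with $h=\tau^{1/(2s)}$ and a kernel of high order, on a small cube around each point of $\Omega_j$. The constants are uniform because (1.2) is translation invariant. For large $n$ we get

$$\sup_{\Omega_j}|g|^2\le n^{1-3c}\Big(\int_{\Omega_{j+1}}|g|^2f+\tau\|g\|_s^2\Big). \tag{A2.3}$$

The bracket is the square of a Hilbert norm on $\mathcal H$. For each entry $l$, let $X_i$ represent the functional $g\mapsto g_l(W_i)1_{\{W_i\in\Omega_j\}}$ in this norm. Oliveira's inequality applies with $H=n^{1-3c}$ and $x=n^{-c}$. Outside an event of probability at most $4qe\,n^2\exp(-n^c/24)$, it gives for all $g$ and all $j\le e$

$$\Big|\frac1n\sum_{W_i\in\Omega_j}|g(W_i)|^2-\int_{\Omega_j}|g|^2f\Big|\le qn^{-c}\Big(\int_{\Omega_{j+1}}|g|^2f+\tau\|g\|_s^2\Big). \tag{A2.4}$$

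Write $Z=\|g\|_n^2+\tau\|g\|_s^2$. Then $\int_{\Omega_j}|g|^2f\le Z+qn^{-c}\int_{\Omega_{j+1}}|g|^2f$. After $e$ iterations,

$$\int_B|g|^2f\le2Z+Cn^{-ce}\|g\|_s^2\le3Z.$$

If $s>D/2$, Sobolev interpolation gives $\sup_\Omega|g|^2\le C\tau^{-D/(2s)}(\|g\|_{L^2}^2+\tau\|g\|_s^2)$. For $3c<1-D/(2s)$, the inequalities (A2.3) and (A2.4) then hold with both boxes equal to $\Omega$. This is (A2.2). ■

### 7.1 Proof of Theorem 4.1

*Step 1: Decomposition.* Define $\rho_n\in\mathcal H$ by $\langle\rho_n,g\rangle_n+\tau\langle\rho_n,g\rangle_s=\theta_h(g)$ for all $g\in\mathcal H$. The normal equations of (4.1) give $\hat\theta=n^{-1}\sum_i\rho_n(W_i)\cdot Y_i$. Therefore

$$\hat\theta-\theta_h(m)=\frac1n\sum_i\rho_n(W_i)\cdot\varepsilon_i-\tau\langle\rho_n,m\rangle_s. \tag{A2.5}$$

Put

$$\hat v=\|\rho_n\|_n^2+\tau\|\rho_n\|_s^2=\sup_{0\neq g\in\mathcal H}\frac{\theta_h(g)^2}{\|g\|_n^2+\tau\|g\|_s^2}.$$

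For large $n$ we have $\tau L^2\le\sigma^2/n$. Hence the mean square of (A2.5), given the regressors, is at most $\sigma^2\hat v/n$.

*Step 2: Upper bound.* On the event of Lemma A2.1, (A1.7) and (A2.1) give $\hat v\le CS(1/h)$. Off this event we still have $\hat v\le CS(1/h)/\tau$, which contributes $o(S(1/h))$ to $\mathbb E\hat v$. With $h=1/T_n$ we conclude that $\mathbb E(\hat\theta-\theta_h(m))^2\le C\delta_n^2$.

If $2\beta+\gamma\ge2s$, the Hölder condition and (A6) give $|\theta_h(m)-\theta(0)|\le Ch^\beta\le C\delta_n$. Otherwise $2s>\gamma$ and $h^s=n^{-1/2}$, so (A1.8) gives the same bound. This proves (i).

*Step 3: Lower bound.* In both cases $T=T_n$ satisfies $T^{2s}\le n$ and $T^{2\beta}S(T)\le Cn$. Put $m_1=c_1(nS(T))^{-1/2}U_T$. By Lemma A1.4, with interpolation for the Hölder norm,

$$\|m_1\|_s\le Cc_1,\qquad\|Q(\partial)m_1\|_{C^\beta}\le Cc_1,\qquad n\int|m_1|^2f\le Cc_1^2.$$

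For small $c_1$, both $m_1$ and $0$ belong to $\mathcal F$, and the Kullback–Leibler divergence between the two samples is at most $1/2$. Their effects at the origin differ by at least $c\,\delta_n$. Le Cam's two-point bound proves (ii). ■

### 7.2 Proof of Theorem 4.2

On the event of Lemma A2.1, (A2.2) and (3.2) give $\hat v\le v(h)/(1-qn^{-c})$. The complement contributes $o(v(h))$ to $\mathbb E\hat v$, by Step 2 above and Theorem 3.2. This proves the bound on the mean square error and the bound on $\|\rho_n\|_n$.

Now let $nh^{2s}\ge1$, so that $\tau h^{-2s}\to0$. We work on the same event and write $S=S(1/h)$. Let $U$ be the function in (A1.10). Then $\tau\|U\|_s^2=o(S)$, and $\|U\|_n^2\le CS$ by (A2.2). Hence

$$cS\le\theta_h(U)=\langle\rho_n,U\rangle_n+\tau\langle\rho_n,U\rangle_s\le C\|\rho_n\|_nS^{1/2}+o(S).$$

It follows that $\|\rho_n\|_n^2\ge cS$.

The last term in (A2.5) is at most $L(\tau\hat v)^{1/2}=o((S/n)^{1/2})$ in absolute value, and is thus negligible. By (A2.2) and the version of (A2.3) on $\Omega$, we have $\sup|\rho_n|^2\le Cn^{1-3c}S$. Therefore

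$$\frac{\max_i|\rho_n(W_i)|^2}{\sum_i|\rho_n(W_i)|^2}\le Cn^{-3c}\to0.$$

Under (A2) this implies Lindeberg's condition for the first term in (A2.5), conditionally on the regressors. The central limit theorem completes the proof. ■

## References

[1] BROGAT-MOTTE, L., J. BONA-PELLISSIER, G. MEANTI AND L. ROSASCO (2026): "Fast Learning Rates for Physics-Informed Kernel Methods," arXiv:2609.18901.

[2] CHRISTOPEIT, N., AND S.G.N. HODERLEIN (2006): "Local Partitioned Regression," *Econometrica*, 74, 787-817. Working paper version, June 2004.

[3] CLUCKERS, R., AND D.J. MILLER (2013): "Lebesgue Classes and Preparation of Real Constructible Functions," *Journal of Functional Analysis*, 264, 1599-1642.

[4] DAI, X. (2022): "Nonparametric Estimation via Partial Derivatives," arXiv:2209.07672.

[5] DONOHO, D.L. (1994): "Statistical Estimation and Optimal Recovery," *Annals of Statistics*, 22, 238-270.

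[6] DONOHO, D.L., AND R.C. LIU (1991): "Geometrizing Rates of Convergence, III," *Annals of Statistics*, 19, 668-701.

[7] DOUMÈCHE, N. (2026): "Minimax Rates for Imperfect Physics-Informed Regression," arXiv:2610.29532.

[8] DOUMÈCHE, N., F. BACH, G. BIAU AND C. BOYER (2024): "Physics-Informed Machine Learning as a Kernel Method," arXiv:2402.07514.

[9] EHRENPREIS, L. (1970): *Fourier Analysis in Several Complex Variables.* Wiley, New York.

[10] EISENBUD, D. (1995): *Commutative Algebra with a View Toward Algebraic Geometry.* Springer, New York.

[11] GALLIGO, A. (1979): "Théorème de division et stabilité en géométrie analytique locale," *Annales de l'Institut Fourier*, 29, 107-184.

[12] HALL, P., AND A. YATCHEW (2007): "Nonparametric Estimation When Data on Derivatives Are Available," *Annals of Statistics*, 35, 300-323.

[13] HÄRKÖNEN, M., M. LANGE-HEGERMANN AND B. RAIŢĂ (2023): "Gaussian Process Priors for Systems of Linear Partial Differential Equations with Constant Coefficients," *International Conference on Machine Learning*; arXiv:2212.14319.

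[14] HOROWITZ, J., J. KLEMELÄ AND E. MAMMEN (2006): "Optimal Estimation in Additive Regression Models," *Bernoulli*, 12, 271-298.

[15] HUANG, J.Z. (1998): "Projection Estimation in Multiple Regression with Application to Functional ANOVA Models," *Annals of Statistics*, 26, 242-272.

[16] LEE, Y.K., E. MAMMEN AND B.U. PARK (2012): "Flexible Generalized Varying Coefficient Regression Models," *Annals of Statistics*, 40, 1906-1933.

[17] MAMMEN, E., O.B. LINTON AND J.P. NIELSEN (1999): "The Existence and Asymptotic Properties of a Backfitting Projection Algorithm under Weak Conditions," *Annals of Statistics*, 27, 1443-1490.

[18] OLIVEIRA, R.I. (2010): "Sums of Random Hermitian Matrices and an Inequality by Rudelson," *Electronic Communications in Probability*, 15, 203-212.

[19] PALAMODOV, V.P. (1970): *Linear Differential Operators with Constant Coefficients.* Springer, Berlin.

[20] STONE, C.J. (1985): "Additive Regression and Other Nonparametric Models," *Annals of Statistics*, 13, 689-705.

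[21] STONE, C.J. (1994): "The Use of Polynomial Splines and Their Tensor Products in Multivariate Function Estimation," *Annals of Statistics*, 22, 118-171.

[22] WAHL, M. (2014): "A Theory of Nonparametric Regression in the Presence of Complex Nuisance Components," arXiv:1403.1088.
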